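\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}

\title{\textbf{A two-thirds law for memorization under dropout\\ in wide soft committee machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much dropout does a very wide network need in order not to memorize a noisy training set? We answer this question for the teacher-student soft committee machine, with error-function activation, fixed readout, Gaussian inputs, $M$ orthonormal teacher units and Gaussian label noise of variance $\sigma^2$. There are $\alpha N$ examples in dimension $N\to\infty$, and $\alpha$ is large. We prove that the global minimizers of the dropout loss change character when the dropout probability $p$ crosses the scale $p_c=(\sigma^2/\alpha)^{2/3}$. Below a small multiple of $p_c$, sufficiently wide students fit almost all of the noise, and their generalization error is at least of order $\sigma^2$. Above a large multiple of $p_c$, and for small $p$, the error is $(M+1)\sigma^2/(2\alpha)+\kappa Mp^2$ to leading order, with an explicit $\kappa\approx0.394$, simultaneously for all widths $K>M$. With suitable dropout, unlimited over-parameterization thus costs as much as one extra hidden unit. We also prove a bound, valid for all weights, that excludes memorization along any training trajectory of bounded loss when $p(1-p)\gg p_c$. The transition is located up to constant factors.
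\end{abstract}

\section{Introduction}

Dropout was designed for networks that are large enough to memorize their training set \cite{hinton,srivastava}. A theory of the method should therefore say when memorization stops, how the required amount of dropout depends on the noise and on the number of examples, and what is paid for it in accuracy.

Mori and Mignacco \cite{MM} analyzed dropout in the soft committee machine \cite{SS} trained by online stochastic gradient descent (SGD), and later optimized its schedule \cite{MM2}. They found that the best dropout probability grows with the label noise. An online learner never sees an example twice, however, so their equations do not describe memorization. The first open problem that they list is the offline setting, where the examples are reused and the effect of dropout on overfitting can be studied.

Other work addresses parts of this problem. Averaging over the masks produces an explicit penalty \cite{baldi,wager,MAV}, and several upper bounds on the generalization gap of dropout networks are known \cite{mou,ABMS}. There are also guarantees in the lazy regime \cite{MA}, results on optimal dropout in linear regression \cite{YS}, and a classification of large-width limits over finite times \cite{CMY}. Without dropout, offline training has been characterized for multi-pass SGD with a fixed number of units \cite{FW}, by non-rigorous dynamical mean-field theory at large width \cite{MU}, and for wide quadratic networks with weight decay, where the problem has a convex reformulation \cite{erba}. To our knowledge, no earlier result locates from both sides the dropout probability at which a nonlinear network stops memorizing, or gives its error with the exact constant uniformly in the width.

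Here we obtain both, for the model of Ref.~\cite{MM} with a large number $\alpha$ of examples per dimension. For global minimizers of the training loss, memorization stops at a dropout probability of order $(\sigma^2/\alpha)^{2/3}$. The usual capacity argument, which bounds separately the correlation of each unit with the noise, would require a probability of order $(\sigma^2/\alpha)^{1/2}$. The difference matters, because the latter is also the scale at which the bias of dropout becomes as large as the statistical error. Between the two scales lies a window in which dropout removes overfitting at every width and has no leading-order cost.

Section~\ref{sec:model} defines the model and states the theorems. Sections~\ref{sec:cover} and~\ref{sec:uniform} prove a bound that holds for all students. Section~\ref{sec:mem} treats the memorization phase and Section~\ref{sec:gen} the generalization phase. Section~\ref{sec:concl} discusses what remains open. Standard concentration estimates are collected in the appendix.

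\section{Model and summary of the main results}\label{sec:model}

\subsection{Model definition}

Let $g(z)=\operatorname{erf}(z/\sqrt2)$ and $g_w(x)=g(w\cdot x)$. We absorb the customary factor $1/\sqrt N$ into the weights. The teacher is $\phi^*=\sum_{m=1}^M g_{w_m^*}$, with orthonormal $w_m^*\in\R^N$. The training set consists of $n=\alpha N$ independent pairs
\[
x_\mu\sim\mathcal N(0,I_N),\qquad y_\mu=\phi^*(x_\mu)+\sigma\zeta_\mu,
\]
where $\sigma>0$ and the $\zeta_\mu\sim\mathcal N(0,1)$ are independent of the inputs. We write $P$ for the average over a fresh example and $P_n$ for the average over the training set. The corresponding $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(P)$.

A student of width $K$ has weights $W=(w_1,\dots,w_K)$ and readout weights fixed to one. During training each unit is kept independently with probability $r$ and dropped with probability $p=1-r$. As in Ref.~\cite{MM}, the test-time network is $\phi_W=r\sum_i g_{w_i}$. We set
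\[
h=\phi_W-\phi^*,\qquad \epsilon_g=\tfrac12\|h\|^2,\qquad \epsilon_t=\tfrac12\|y-\phi_W\|_n^2 .
\]
These are the error function, the generalization error and the training error. The teacher has $\epsilon_t\to\sigma^2/2$, so any value below this one is obtained by fitting noise. Averaging the square loss over the masks gives the dropout loss
\begin{equation}\label{eq:loss}
L(W)=\epsilon_t+\frac{rp}{2}\,\Omega(W),\qquad \Omega(W)=\sum_{i=1}^K\|g_{w_i}\|_n^2 .
\end{equation}
Since the infimum need not be attained, we call $W$ a \emph{minimizer} if $L(W)\le\inf L+1/N$, where the infimum is over students of the same width.

The expression \emph{with high probability} (w.h.p.) means with probability tending to one as $N\to\infty$ at fixed $M,\sigma,\alpha,p$. The width is unrestricted and may depend on $N$ in any way. Three scales will appear:
\[
\tau=\frac{\sigma}{\sqrt\alpha},\qquad p_c=\tau^{4/3}=\Big(\frac{\sigma^2}{\alpha}\Big)^{2/3},\qquad \omega=\frac{\log^3\alpha}{\alpha}.
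\]
We also use the truncated square $\ell(z)=\min(z^2,\sigma^2)$ and the truncated error $\bar\epsilon_g=\frac12P\ell(h)\le\epsilon_g$.

\subsection{Summary of the main results}

\begin{itemize}
\item \textbf{A bound for all weights and widths.} The amount of noise that a student can fit is at most of order $p_c\Omega$, up to a small additive term.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C_0$ with the following property. Let $\alpha\ge\alpha_0(M,\sigma)$ and $0<r\le1$. Then w.h.p.\ every student of every width satisfies
\[
\epsilon_t\ \ge\ \frac{\sigma^2}{2}+\frac14\,\bar\epsilon_g-C_0\,p_c\,\Omega(W)-C_0\,\omega .
\]
\end{theorem}

Since $\Omega\le2L/(rp)$, no student of bounded loss memorizes when $rp\gg p_c$. Corollary~\ref{cor:sgd} applies this to gradient flow and to multi-epoch dropout SGD with small, square-summable steps, at all times.

\item \textbf{Memorization phase.} Below the scale $p_c$, wide minimizers fit the noise, and this overfitting is harmful.

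\begin{theorem}\label{thm:mem}
There are absolute constants $c_0,c,C>0$ with the following property. Let $\alpha\ge\alpha_0(M,\sigma)$ and $p=\lambda p_c$ with $0<\lambda\le c_0$. Put $K_0=C\alpha\log(1/\lambda)$ if $\lambda\ge1/\alpha$, and $K_0=Cn$ otherwise. Then w.h.p.\ every minimizer of every width $K\ge K_0$ satisfies
\[
\epsilon_t\le C\lambda\sigma^2,\qquad \epsilon_g\ge c\,\sigma^2 .
\]
\end{theorem}

\item \textbf{Generalization phase.} Above the scale $p_c$, both errors can be computed and do not depend on the width to leading order.

\begin{theorem}\label{thm:gen}
There is a constant $C_1$, depending only on $M$, with the following property. For all $\sigma,\delta>0$ there are $\alpha_0$ and $p_0>0$ such that, if $\alpha\ge\alpha_0$ and $C_1p_c\le p\le p_0$, then w.h.p.\ every minimizer of every width $K\ge M+1$ satisfies
\begin{equation}\label{eq:main}
\epsilon_g=\frac{(M+1)\sigma^2}{2\alpha}+\kappa Mp^2,\qquad
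\epsilon_t=\frac{\sigma^2}{2}-\frac{(M+1)\sigma^2}{2\alpha}+\kappa Mp^2,
\end{equation}
both up to an error of at most $\delta(\sigma^2/\alpha+p^2)$. Here
\[
\kappa=\frac16+\frac{2}{\pi(8-3\sqrt3)}=0.3937\ldots
\]
\end{theorem}

The first term of $\epsilon_g$ is the classical least-squares error of a regular model with $(M+1)N$ parameters. The proof shows that $M$ units specialize, while all the others together act as a single linear unit.

\item \textbf{Choice of the dropout probability.} For wide minimizers, raising $p$ by a constant factor from $c_0p_c$ to $C_1p_c$ divides the generalization error by a factor of order at least $\alpha$. As $\alpha\to\infty$, the error is asymptotic to $(M+1)\sigma^2/(2\alpha)$ throughout the window
\[
C_1(\sigma^2/\alpha)^{2/3}\le p\ll(\sigma^2/\alpha)^{1/2}.
\]
By Theorems~\ref{thm:mem} and~\ref{thm:gen}, neither exponent can be improved. Both ends of the window increase with the noise, which is an offline counterpart of the trend found in Ref.~\cite{MM}.
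\end{itemize}

\section{Results}\label{sec:results}

The exponent has a simple heuristic origin. Write
\[
g(z)=\gamma z+\psi(z),\qquad\gamma=\sqrt{2/\pi},\qquad \psi_w(x)=\psi(w\cdot x),
\]
so that
\begin{equation}\label{eq:psi}
|\psi(z)|\le\min(|z|^3,z^2),\qquad|\psi'(z)|\le\min(z^2,|z|),\qquad|\psi''(z)|\le\min(|z|,1).
\end{equation}
The linear parts of all units lie in one $N$-dimensional space, so only $\psi$ can be used to memorize. A unit of small norm $u$ has nonlinear amplitude $u^3$. By choosing its direction it gains about $\tau u^3$ from the noise. It pays about $u^6$ in square loss and $pu^2$ in penalty. The balance $\tau u^3-u^6-pu^2$ can be positive only if $p\lesssim\tau^{4/3}$, and the critical norm is $u\approx\tau^{1/3}$. Dropout thus acts as an $\ell_{2/3}$ penalty on amplitudes, and the exponent is the one known from estimation over $\ell_q$ balls \cite{DJ,RWY}. The proofs must control arbitrarily many units, which may cancel each other, without losing logarithmic factors.

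In Sections~\ref{sec:cover}--\ref{sec:mem} the constants $C,c$ are absolute. We always take $\alpha$ large in terms of $M$ and $\sigma$. The symbol $o_N(1)$ denotes a quantity that vanishes as $N\to\infty$. The tools (T1)--(T4) and Lemmas~\ref{lem:sample} and~\ref{lem:chain} are in the appendix. We use the standard identity
\begin{equation}\label{eq:arcsin}
\langle g_w,g_{w'}\rangle=\frac2\pi\arcsin\big(u(w)\cdot u(w')\big),\qquad u(w)=\frac{w}{\sqrt{1+|w|^2}} .
\end{equation}

\subsection{Covering networks of arbitrary width}\label{sec:cover}

Let $\cE_S$ be the set of finite sums $\sum_i\psi_{w_i}$ with $|w_i|\le1$ and $\sum_i|w_i|^2\le S$. For $0<\rho\le1$, let $\cC_\rho$ be the set of mixtures of the functions
\begin{equation}\label{eq:atom}
x\mapsto u^{-2}\,\psi'(w\cdot x)\,(\Delta\cdot x),\qquad 0<u\le2,\quad |w|\le u,\quad|\Delta|\le\min(u,\rho).
\end{equation}
This set is convex and symmetric. By Eq.~\eqref{eq:psi}, its elements satisfy $\|f\|\le C\rho$.

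\begin{lemma}\label{lem:cover}
(a) The set $\cE_S$ is covered by at most $2\exp(20NS/\rho^2)$ translates of $4S\,\cC_\rho$. Moreover, $\cE_S\subset4S\,\cC_1$.

(b) Let $\xi_\mu$ be i.i.d.\ symmetric variables, independent of the inputs, with $\E\xi^2\le1$ and $|\xi|\le A$ for a fixed $A\ge1$. Then
\[
\sup_{f\in\cC_\rho}|P_n\xi f|\le C\Big(\frac{\rho}{\sqrt\alpha}+\frac A\alpha\Big)
\]
holds w.h.p., and also in expectation for large $N$.
\end{lemma}

\begin{proof}
(a) Take a maximal $\rho$-separated subset of $\R^N$ that contains $0$. Put $\bar w=0$ if $|w|\le\rho$, and otherwise let $\bar w$ be a nearest point of this net. Then $|w-\bar w|\le\min(|w|,\rho)$. Integrating along the segment from $\bar w$ to $w$, and taking $u=2|w|$ in Eq.~\eqref{eq:atom}, gives $\psi_w-\psi_{\bar w}\in4|w|^2\cC_\rho$. Hence $\sum_i\psi_{w_i}\in\sum_i\psi_{\bar w_i}+4S\,\cC_\rho$, with $\sum_i|\bar w_i|^2\le4S$. If $\rho=1$, all $\bar w_i$ vanish.

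At most $(2j+3)^N$ net points have norm in $[j\rho,(j+1)\rho)$. The sum of $\exp(-5N|v|^2/\rho^2)$ over nonzero net points $v$ is therefore at most $1/2$. It follows that the number of finite sequences of nonzero net points with total squared norm at most $4S$ is at most $e^{20NS/\rho^2}\sum_{j\ge0}2^{-j}$.

(b) For $U\le2$, consider $\xi\,\psi'(Uw\cdot x)(\Delta\cdot x)$ with $|w|,|\Delta|\le1$. By Eq.~\eqref{eq:psi}, its derivative in a unit direction of $(w,\Delta)$ is at most $2|\xi|UV^2\min(UV,1)$, where $V$ is the largest modulus of four centered Gaussians of variance at most one. The $q$-th moment of this bound is at most
\[
A^{q-2}\,2^q\,U^{q+2}\,\E V^{2q+2}\le q!\,(CU^2)^2(CAU)^{q-2}.
\]
Let $t\ge2N$. By Lemma~\ref{lem:chain}, with probability at least $1-e^{-t}$, all functions \eqref{eq:atom} with $U/2<u\le U$ satisfy $|P_n\xi f|\le C(\rho\sqrt{t/n}+At/n)$. We take a union bound over the $O(\log N)$ dyadic values $U\ge N^{-2}$. For $u\le N^{-2}$ we have $|f(x)|\le N^{-2}|x|^3$, whose mean is $o_N(1)$. Taking $t=2N$ gives the first claim, and integrating over $t$ gives the second.
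\end{proof}

\subsection{Uniform bound and training trajectories}\label{sec:uniform}

A \emph{splitting} of a student designates $k$ units as free, in such a way that all the others have $|w_i|\le1$. Let $S$ be the total squared norm of these other units, and put $\Gamma=p_cS+(k+1)\omega$.

\begin{proposition}\label{prop:unif}
(a) W.h.p., every student and every splitting satisfy
\begin{equation}\label{eq:star}
\epsilon_t\ge\frac{\sigma^2}2+\frac18P\ell(h)-C\Gamma .
\end{equation}
(b) For every $B\ge1$ there is $v=v(B)>0$ such that, for large $\alpha$, w.h.p.\ the following holds for every student and splitting. If $p_c(S+k)\le B\sigma^2$, $\|h\|_n\le\alpha$ and $P\ell(h)\le v\sigma^2$, then $P_n\ell(h)<\sigma^2/10$.
\end{proposition}

\begin{proof}
\emph{Reduction to cells.} We have
\[
h=r\sum_{i\text{ free}}g_{w_i}+b\cdot x+e-\phi^*,\qquad b=r\gamma\sum_{i\text{ not free}}w_i,\qquad e\in r\cE_S .
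\]
Lemma~\ref{lem:sample}(a) and $|\psi(z)|\le z^2$ give
\begin{equation}\label{eq:b}
|b|\le4\,(\|h\|_n+M+k+4S).
\end{equation}
If $k>\alpha$ or $S>\alpha$, the right side of Eq.~\eqref{eq:star} is negative. If $\|h\|_n>\alpha$, the left side exceeds $\sigma^2$. We may therefore assume $k,S,\|h\|_n\le\alpha$, and hence $|b|\le\alpha^2$. We round $S$ up to the form $2^j/\alpha$ with $j\ge0$, which at most doubles $\Gamma$ and $B$. The number of pairs $(k,S)$ does not depend on $N$, so we may fix one.

By Eq.~\eqref{eq:arcsin}, $\|g_w-g_{w'}\|^2\le C|u(w)-u(w')|^{1/2}$. We round each free unit using an $\alpha^{-4}$-net for $u(w)$, round $b$ to an $\alpha^{-1}$-net, and apply Lemma~\ref{lem:cover}(a) to $e$. This gives
\[
h=h_0+f+d,\qquad f\in4S\,\cC_\rho,\qquad (P+P_n)|d|\le C(k+1)\frac{\log\alpha}{\alpha},
\]
where the last bound uses Lemma~\ref{lem:sample}(a,b). The function $h_0$ belongs to a deterministic set of at most $e^{HN}$ elements, with
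\[
H=C\big(S/\rho^2+(k+1)\log\alpha\big).
\]
The functions $h$ with a given $h_0$ form a \emph{cell}. Since $\ell$ is $2\sigma$-Lipschitz, replacing $h$ by $\tilde h=h_0+f$ changes $P\ell$ and $P_n\ell$ by at most $(k+1)\omega$. By (T1) and Lemma~\ref{lem:cover}(b), every deterministic function $h'$ satisfies
\begin{equation}\label{eq:D}
\E\sup_{f\in8S\cC_\rho}\pm(P_n-P)\frac{\ell(h'+f)}{\sigma^2}\le D:=\frac{CS}{\sigma}\Big(\frac\rho{\sqrt\alpha}+\frac1\alpha\Big).
\end{equation}

\emph{Part (a), noise term.} Take $\rho=\tau^{1/3}$. Then $\tau\rho=\tau^2/\rho^2=p_c$, and so
\begin{equation}\label{eq:balance}
\sigma^2(D+H/\alpha)\le C\Gamma .
\end{equation}
Condition on the inputs. In each cell choose $h_1$ such that $\|h_1\|_n\le\|h\|_n+1/\alpha$ for all $h$ in the cell. A Gaussian union bound shows that w.h.p.\ $P_n\zeta h_1\le2\|h_1\|_n\sqrt{H/\alpha}$ in every cell.

Let $\bar\zeta=\zeta\mathbf 1_{|\zeta|\le\log\alpha}$, so that $\|\zeta-\bar\zeta\|_n\le1/\alpha$ w.h.p. The difference $h-h_1$ is an element of $8S\,\cC_\rho$ plus two rounding errors $d$. Lemma~\ref{lem:cover}(b) therefore gives $\sigma P_n\bar\zeta(h-h_1)\le C\Gamma$. Bounding the contribution of $\zeta-\bar\zeta$ by Cauchy--Schwarz, we obtain
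\begin{equation}\label{eq:noise}
\sigma P_n\zeta h\le2\sigma\Big(\|h\|_n+\frac1\alpha\Big)\Big(\sqrt{\frac H\alpha}+\frac1\alpha\Big)+C\Gamma\le\frac14\|h\|_n^2+C\Gamma .
\end{equation}

\emph{Part (a), quadratic term.} We localize as in Ref.~\cite{BBM}. Fix $h_0$ and a dyadic $v\in[1/\alpha,1]$. Apply (T2) with $t=2HN$ to those functions $\ell(h_0+f)/\sigma^2$ whose mean is at most $v$. Together with Eq.~\eqref{eq:D}, this gives
\[
(P-P_n)\ell(\tilde h)/\sigma^2\le v/4+C(D+H/\alpha),
\]
w.h.p.\ simultaneously for all $h_0$ and $v$. For a given $\tilde h$ we can choose $v\le2\max(P\ell(\tilde h)/\sigma^2,1/\alpha)$. By Eq.~\eqref{eq:balance}, we get $P\ell(h)\le2P_n\ell(h)+C\Gamma\le2\|h\|_n^2+C\Gamma$. We insert this and Eq.~\eqref{eq:noise} into
\begin{equation}\label{eq:et}
\epsilon_t=\frac{\sigma^2}2\|\zeta\|_n^2+\frac12\|h\|_n^2-\sigma P_n\zeta h .
\end{equation}
Since $\|\zeta\|_n\to1$, Eq.~\eqref{eq:star} follows.

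\emph{Part (b).} Now take $\rho=\varepsilon\tau^{1/3}$, with $\varepsilon=\varepsilon(B)$ so small that $D\le1/100$ for large $\alpha$. Then $H/\alpha\le B':=CB/\varepsilon^2+1$. Also $(k+1)\omega\to0$ as $\alpha\to\infty$, so the hypothesis implies $P\ell(\tilde h)\le2v\sigma^2$.

In each set $h_0+4S\,\cC_\rho$ that contains a function with $P\ell\le2v\sigma^2$, fix one such function $h_1$. This choice is deterministic. By the Chernoff bound,
\[
\Pr\big(P_n\ell(h_1)\ge\sigma^2/100\big)\le(600\,v)^{n/100}.
\]
Choose $v\le10^{-3}$ so small that this is at most $e^{-(B'+1)n}$. Then w.h.p.\ $P_n\ell(h_1)\le\sigma^2/100$ for all the chosen functions.

We have $\ell(z+z')\le2\ell(z)+2\ell(z')$, so $P\ell(\tilde h-h_1)\le8v\sigma^2$. All the differences $\tilde h-h_1$ lie in the single set $8S\,\cC_\rho$, and no union bound is needed for them. Equation~\eqref{eq:D} with $h'=0$ and (T1) give $P_n\ell(\tilde h-h_1)\le(8v+0.02)\sigma^2$ w.h.p. Hence $P_n\ell(\tilde h)\le(0.06+16v)\sigma^2\le0.08\,\sigma^2$, which proves (b).
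\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Declare free the units with $|w_i|>1$. Lemma~\ref{lem:sample}(c) gives $S+k\le C\Omega$. Since $\omega\le p_c$, the theorem follows from Eq.~\eqref{eq:star}.
\end{proof}

Consider now multi-epoch dropout SGD, which at step $t$ draws a uniformly random training example and a fresh mask, and uses a deterministic step size $\eta_t$.

\begin{corollary}\label{cor:sgd}
Let $0<p<1$, and fix a training set on which Theorem~\ref{thm:uniform} holds, a width $K$ and an initial point $W_0$. Along gradient flow on $L$, at all times,
\[
\epsilon_t\ge\frac{\sigma^2}2+\frac14\bar\epsilon_g-2C_0A\,\frac{p_c}{rp}-C_0\omega,\qquad A=L(W_0).
\]
If $\sum_t\eta_t^2$ is small enough, depending on $K$ and the training set, the same holds at all steps of dropout SGD with probability at least $1-\delta$, with $A=(L(W_0)+1)/\delta$.
\end{corollary}

\begin{proof}
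It suffices to show $L\le A$ along the trajectory. Gradient flow decreases $L$. For SGD, the stochastic gradients are unbiased and bounded, and the Hessian of $L$ is bounded. Hence $L(W_t)+B\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale for some $B$ depending on $K$ and the data. If $B\sum_t\eta_t^2\le1$, the maximal inequality gives the claim.
\end{proof}

Note that $L(0)\to\sigma^2/2+M/6$ at every width, so $A$ is bounded independently of $K$ for initializations close enough to zero.

\subsection{Memorization phase}\label{sec:mem}

We build a memorizing network by repeatedly halving the residual. This strategy, and the idea of correcting random units by a label-dependent step, come from work on memorization capacity \cite{BELM,daniely}. Here the readout is fixed and the total squared norm must have the optimal order. We achieve this with groups of four small units that multiply three preactivations. Write $\|Y\|_{n,4}=(P_nY^4)^{1/4}$.

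\begin{lemma}\label{lem:fit}
W.h.p.\ the following holds for all $0<s\le\sqrt\alpha$ and all $Y\in\R^n$ with $\|Y\|_{n,4}\le s$ and $\max_\mu|Y_\mu|\le s\sqrt\alpha$. There are at most $C\alpha$ units such that
\[
\Big\|Y-\sum_ig_{w_i}\Big\|_{n,4}\le\frac s2,\qquad\sum_i|w_i|^2\le C(\alpha s)^{2/3}.
\]
\end{lemma}

\begin{proof}
\emph{The inputs.} Take three disjoint blocks of $N'=\lfloor N/3\rfloor$ coordinates. Let $v_\mu^j$ be block $j$ of $x_\mu$ divided by $\sqrt{N'}$, and let $G^j_{\mu\nu}=v_\mu^j\cdot v_\nu^j$. Denote the entrywise product by $\circ$. W.h.p.,
\begin{equation}\label{eq:gram}
\max_{j,\mu,\nu}|G^j_{\mu\nu}-\delta_{\mu\nu}|\le\frac{\log N}{\sqrt N},\qquad
\max_\nu\sum_{\mu\ne\nu}(G^3_{\mu\nu})^4\le\frac{Cn}{N^2},\qquad
\|G^1\circ G^2\|_{\rm op}\le2 .
\end{equation}
The first bound follows from Bernstein's inequality. For the second, the terms are independent given $x_\nu$, and the fourth central moment of their sum gives a failure probability $O(n^{-2})$ for each $\nu$. For the third, expand the expected trace of the fourth power of the off-diagonal part. Cycles with four distinct indices contribute $O(n^4N^{-6})$ and the others $O(n^3N^{-4})$, so this trace tends to zero.

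The first bound also shows that the absolute row sums of $G^1\circ G^2\circ G^3-I$ are $o_N(1)$, and that $\|G^2\|_{\rm op}\le2\alpha\sqrt N\log N$. From now on the inputs are fixed.

\emph{One group.} Put $\hat Y=Y/s$. Draw independent $\xi,\xi'\sim\mathcal N(0,I_{N'})$ and define
\[
z_\mu=\xi\cdot v^1_\mu,\qquad z'_\mu=\xi'\cdot v_\mu^2,\qquad
\xi''=\frac1{\sqrt\alpha}\sum_\mu\hat Y_\mu z_\mu z'_\mu v_\mu^3,\qquad z''_\mu=\xi''\cdot v_\mu^3 .
\]
By Eq.~\eqref{eq:gram}, Cauchy--Schwarz and the assumptions on $Y$,
\[
\E|\xi''|^2\le2N,\qquad\E (z_\nu'')^2\le\frac2\alpha\sum_\mu\hat Y_\mu^2(G_{\mu\nu}^3)^2\le C .
\]
Since $z_\nu''$ is a Gaussian polynomial of degree two, each of its moments is bounded.

For $u\le1$, take the four units $u(\pm\xi,\pm\xi',\pm\xi'')/\sqrt{N'}$ with an odd number of minus signs. As $g$ is odd, their total output on $x_\nu$ is $F_\nu=F(uz_\nu,uz'_\nu,uz''_\nu)$, where
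\[
F(a_1,a_2,a_3)=-\frac12\int_{-a_1}^{a_1}\!\int_{-a_2}^{a_2}\!\int_{-a_3}^{a_3}g'''(t_1+t_2+t_3)\,dt_3\,dt_2\,dt_1 .
\]
The function $g'''$ is bounded and $|g'''(t)+\gamma|\le Ct^2$. Hence $F$ is odd in $a_3$,
\[
|F|\le C|a_1a_2a_3|,\qquad|\partial_3F-4\gamma a_1a_2|\le C|a_1a_2|\,(a_1^2+a_2^2+a_3^2).
\]
In particular, $\E F_\nu^4\le Cu^{12}$.

Given $\xi'$, the pair $(z_\nu,z_\nu'')$ is a centered Gaussian vector. Thus $z_\nu''=\beta_\nu z_\nu+z_\nu^\perp$, where $z_\nu^\perp$ is conditionally symmetric and independent of $z_\nu$, and
\[
\beta_\nu=\frac1{\sqrt\alpha\,G^1_{\nu\nu}}\sum_\mu\hat Y_\mu G^1_{\mu\nu}G^3_{\mu\nu}z'_\mu .
\]
The part of this sum with $\mu\ne\nu$ has variance at most $\|G^2\|_{\rm op}\,n\log^4N/N^2=o_N(1)$. Therefore $\alpha\,\E\beta_\nu^2\le C\hat Y_\nu^2+o_N(1)$, and each moment of $z_\nu^\perp$ is bounded. By oddness, $\E F(uz_\nu,uz'_\nu,uz_\nu^\perp)=0$. Integrating $\partial_3F$ from $uz_\nu^\perp$ to $uz_\nu''$ gives
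\[
\big|\E F_\nu-4\gamma u^3\,\E[\beta_\nu z_\nu^2z'_\nu]\big|\le Cu^5(\E\beta_\nu^2)^{1/2}.
\]
Moreover, $\sqrt\alpha\,\E[\beta_\nu z_\nu^2z_\nu']=\sum_\mu\hat Y_\mu G^1_{\mu\nu}G^2_{\mu\nu}G^3_{\mu\nu}=\hat Y_\nu+o_N(1)$. Uniformly in $Y$, $u$ and $\nu$, we conclude that
\[
\Big|\frac{\sqrt\alpha}{4\gamma u^3}\,\E F_\nu-\hat Y_\nu\Big|\le Cu^2|\hat Y_\nu|+o_N(1).
\]

\emph{Many groups.} Add $k=\lceil Q\alpha\rceil$ independent groups, with $u$ defined by $4\gamma ku^3=s\sqrt\alpha$. Then $u^3\le1/Q$. The fourth central moment of the total output on $x_\nu$ is at most $Ck^2u^{12}\le Cs^4/Q^2$. Hence
\[
\E\Big\|Y-\sum_ig_{w_i}\Big\|_{n,4}^4\le Cs^4\big(Q^{-2}+o_N(1)\big),\qquad
\E\sum_i|w_i|^2\le Cku^2\le CQ^{1/3}(\alpha s)^{2/3}.
\]
For a large absolute constant $Q$, Markov's inequality provides a realization with both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
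We first construct a student with $L\le C\lambda\sigma^2$. Start from the $M$ teacher units. The remaining units should output $Y^0=(\sigma\zeta+p\phi^*)/r$, and $\|Y^0\|_{n,4}\le2\sigma$ w.h.p. Put $s_j=2^{1-j}\sigma$. Given $Y^j$ with $\|Y^j\|_{n,4}\le s_j$, set aside its entries of modulus above $s_j\sqrt\alpha$. They form a vector of $\|\cdot\|_n$-norm at most $s_j/\sqrt\alpha$. Apply Lemma~\ref{lem:fit} to the rest, and call the resulting residual $Y^{j+1}$.

After $\lceil\log_2(1/\lambda)\rceil$ rounds we have added at most $C\alpha\log(1/\lambda)$ units. Their total squared norm is at most
\[
C\sum_j(\alpha s_j)^{2/3}\le C(\alpha\sigma)^{2/3}=C\sigma^2/p_c .
\]
The full residual $Y'$, including the entries set aside, satisfies $\|Y'\|_n\le2\lambda\sigma+4\tau$. If $\lambda\ge1/\alpha$, then $\|Y'\|_n^2\le C\lambda\sigma^2$.

If $\lambda<1/\alpha$, then $\|Y'\|_n\le6\tau$, and we fit $Y'$ one example at a time. The function $q(a)=2g(a)-g(2a)$ is odd and increasing, with $|q(a)|\asymp|a|^3$ on $[-1,1]$. Three units equal to $a$, $a$ and $-2a$ times $x_\mu/|x_\mu|^2$ output $q(a)$ on $x_\mu$. W.h.p.\ they output at most $C|q(a)|N^{-3/2}\log^3N$ in modulus on every other training input. Write each $Y'_\mu$ as a sum of values $q(a)$ of the same sign, with $|a|=1$ in all terms but one. This uses at most $Cn$ units, of total squared norm at most
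\[
\frac CN\sum_\mu\big(|Y'_\mu|+|Y'_\mu|^{2/3}\big)\le C\alpha\tau^{2/3}=C\sigma^2/p_c ,
\]
and leaves a residual $o_N(1)$.

In both cases $\epsilon_t\le C\lambda\sigma^2$. Since $\|g_w\|_n\le2|w|$, we also have $\Omega\le M+C\sigma^2/p_c\le C'\sigma^2/p_c$. Thus $L\le C\lambda\sigma^2$, and padding with zero units extends this to every $K\ge K_0$.

Every minimizer consequently has $\epsilon_t\le C\lambda\sigma^2$ and $p_c\Omega\le C\sigma^2$. With the splitting used for Theorem~\ref{thm:uniform}, we get $p_c(S+k)\le B\sigma^2$ for an absolute $B$, and $\|h\|_n\le C\sigma$. Since $\E\min(\zeta^2,1)>1/2$,
\[
P_n\ell(h)\ge\tfrac12P_n\ell(\sigma\zeta)-\|h-\sigma\zeta\|_n^2\ge\sigma^2/4-2\epsilon_t\ge\sigma^2/10
\]
if $c_0$ is small. Proposition~\ref{prop:unif}(b) now gives $2\epsilon_g\ge P\ell(h)>v(B)\sigma^2$.
\end{proof}

\subsection{Generalization phase}\label{sec:gen}

This section proves Theorem~\ref{thm:gen}. Put
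\[
\theta=p+\tau,\qquad\Lambda=\log(1/\theta),\qquad\bar\theta=\theta\Lambda^5 .
\]
The constants $C,c$ may now depend on $M$, but not on $\sigma$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$ at fixed $M,\sigma$, and are uniform in $K$ and $W$. All estimates hold w.h.p., and terms $o_N(1)$ are absorbed. Note that $\alpha^{-1/2}=O(\theta)$, $\omega=O(\theta^2\Lambda^3)$ and $\omega=o(p)$. Since $p\ge\tau^{4/3}$, we also have $\theta^2/p\le4\theta^{2/3}$.

We use the Hermite expansion behind Eq.~\eqref{eq:arcsin}. Under the usual isometry with symmetric tensors, the degree-$q$ component of $g_w$ is $c_q\,u(w)^{\otimes q}$, where $\sum_qc_q^2s^q=\frac2\pi\arcsin s$. In particular, $c_q\ne0$ for all odd $q$. We write $u_i=u(w_i)$ and $t_m=u(w_m^*)=w_m^*/\sqrt2$.

\subsubsection{Minimizers are specialized}

Let $W$ be a minimizer, and let $\Omega^*=\sum_m\|g_{w_m^*}\|_n^2=M/3+o_N(1)$. Comparing with the teacher padded with zero units gives
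\begin{equation}\label{eq:compare}
L(W)\le\frac{\sigma^2}2+\frac{rp}2\Omega^*+Mp^2 .
\end{equation}
Fix a small $\eta>0$ depending only on $M$. If $C_1$ is large in terms of $\eta$ and $M$, Eq.~\eqref{eq:compare} and Theorem~\ref{thm:uniform} imply
\begin{equation}\label{eq:budget}
\Omega\le M/3+\eta,\qquad P\ell(h)=O(p).
\end{equation}
By Lemma~\ref{lem:sample}(c), $\sum_i\min(|w_i|^2,1)\le C$. Also $\|h\|_n=O(1)$ by Eq.~\eqref{eq:compare}. Equations~\eqref{eq:b} and~\eqref{eq:psi} then give $\|h\|_{L^q(P)}=O(q)$ for all $q\ge1$, so $h$ has exponential tails. Splitting its square at a level $|h|=O(\Lambda)$ yields
\begin{equation}\label{eq:unclip}
\|h\|^2\le O(\Lambda^2)\,P\ell(h)+\theta^4 .
\end{equation}
In particular, $\|h\|=o(1)$.

Fix $m$ and put $s_i=u_i\cdot w_m^*$, so that $\sum_is_i^2\le C$. Contracting the degree-$q$ component of $h$ with $(w_m^*)^{\otimes q}$ gives $r\sum_is_i^q=2^{-q/2}+o(1)$ for each fixed odd $q$. By polynomial approximation, every continuous $\chi$ on $[0,1]$ satisfies
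\[
r\sum_is_i^3\,\chi(s_i^2)=2^{-3/2}\chi(1/2)+o(1).
\]
Taking for $\chi$ a nonnegative bump around $1/2$, we can select a unit with $u_i\cdot w_m^*\ge\sqrt{1/2-\eta}$.

A unit selected for one value of $m$ has $\|g_{w_i}\|^2\ge1/3-C\eta$. A unit selected for two values has $|u_i|^2\ge1-2\eta$, and hence $\|g_{w_i}\|^2\ge0.9$. No unit can be selected three times, because $|u_i|<1$. By Eq.~\eqref{eq:budget} and Lemma~\ref{lem:sample}(c), the selected units are therefore distinct. For the same reason, each of them has $|u_i|^2\le1/2+C\eta$, and all other units together contribute at most $C\eta$ to $\Omega$. After relabeling,
\[
w_m=w_m^*+a_m\quad(m\le M),\qquad|a|^2:=\sum_m|a_m|^2\le C\eta,\qquad S:=\sum_{i>M}|w_i|^2\le C\eta .
\]

\subsubsection{The error up to logarithms}

We decompose
\begin{equation}\label{eq:decomp}
h=T-p\phi^*+e+R,\qquad T=T(a,b)=b\cdot x+\sum_mg'(w_m^*\cdot x)\,(a_m\cdot x),
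\end{equation}
where $b=r\gamma\sum_{i>M}w_i$, $e=r\sum_{i>M}\psi_{w_i}$ and
\[
R=\sum_m\big[r(g_{w_m}-g_{w_m^*})-g'(w_m^*\cdot x)(a_m\cdot x)\big],\qquad
|R|\le\sum_m\big[(a_m\cdot x)^2+p|a_m\cdot x|\big].
\]
For odd $q\ge3$, the degree-$q$ component of the $m$-th term in the sum defining $T$ is $qc_q\operatorname{Sym}(t_m^{\otimes(q-1)}\otimes a'_m)$. Here $a_m'$ is the derivative of $u$ at $w_m^*$ in the direction $a_m$, and $|a_m'|\ge2^{-3/2}|a_m|$. These tensors are orthogonal for different $m$, because the $t_m$ are. The degree-five component of $T$ thus has norm at least $c|a|$. It follows that
\[
c(|a|+|b|)\le\|T(a,b)\|\le C(|a|+|b|),
\]
so the functions $T(a,b)$ form a space $\cT$ of dimension $(M+1)N$. The degree-five component of $e$ has norm at most $CS^{5/2}$, and $\|R\|\le C|a|(|a|+p)$. For small $\eta$, Eq.~\eqref{eq:decomp} therefore gives
\begin{equation}\label{eq:a}
|a|\le C(\|h\|+p+S^{5/2}).
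\end{equation}

Apply Eq.~\eqref{eq:star} with the first $M$ units free. By Lemma~\ref{lem:sample}, $\Omega\ge\Omega^*-C|a|+cS$. For large $C_1$, comparison with Eq.~\eqref{eq:compare} gives $P\ell(h)+pS\le C(p^2+\omega+p|a|)$. We insert Eq.~\eqref{eq:a} and absorb $pS^{5/2}$ into the left side, using that $\eta$ is small:
\[
P\ell(h)+pS\le C(p^2+\omega+p\|h\|).
\]
With Eq.~\eqref{eq:unclip}, this yields $\|h\|=O(\theta\Lambda^{5/2})$ and $S=O(\theta^2\Lambda^3/p)=O(\theta^{2/3}\Lambda^3)$. Since $\|e\|\le CS^{3/2}$, Eqs.~\eqref{eq:a} and~\eqref{eq:decomp} show that every minimizer lies in the region
\begin{equation}\label{eq:region}
|a|+|b|\le\bar\theta,\qquad S\le\bar\theta^{2/3}.
\end{equation}

\subsubsection{Quadratic expansion of the loss}

The estimates of this subsection are uniform over the region \eqref{eq:region}. Let $\Pi$ be the orthogonal projection onto $\cT$ in $L^2(P)$. Put $e^\perp=e-\Pi e$, $\phi^\perp=\phi^*-\Pi\phi^*$ and $U=T+\Pi e-p\Pi\phi^*$. Then
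\begin{equation}\label{eq:orth}
h=U-p\phi^\perp+e^\perp+R,\qquad\|R\|=O(\bar\theta^2).
\end{equation}

\emph{The square term.} We have $\|h\|_{L^4(P)}=O(\bar\theta)$, so $\|h\|^2-P\min(h^2,\theta)=O(\bar\theta^4/\theta)=o(\theta^2)$. The Rademacher average of the functions $h$ is $O(\bar\theta^{2/3}/\sqrt\alpha)$. This follows from contraction for the first $M$ units and the linear term, and from Lemma~\ref{lem:cover} with $\rho=1$ for $e$. The map $z\mapsto\min(z^2,\theta)$ is $2\sqrt\theta$-Lipschitz, and $\sqrt\theta\,\bar\theta^{2/3}/\sqrt\alpha=o(\theta^2)$. Hence (T1) gives
\begin{equation}\label{eq:iso}
\|h\|_n^2\ge\|h\|^2-o(\theta^2).
\end{equation}

\emph{Noise within $\cT$.} Each $T\in\cT$ has sub-Gaussian norm at most $C\|T\|$, and $\phi^*$ is bounded. By (T3), for all $T\in\cT$ and $s\in\R$,
\begin{equation}\label{eq:cov}
\big|\|T+s\phi^*\|_n^2-\|T+s\phi^*\|^2\big|\le C(\|T\|^2+s^2)/\sqrt\alpha .
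\end{equation}
Define $Z\in\cT$ by $\langle Z,T\rangle=\sigma P_n\zeta T$ for all $T\in\cT$. Given the inputs, $Z$ is a centered Gaussian vector with covariance $(\sigma^2/n)(I+O(\alpha^{-1/2}))$. Hence
\begin{equation}\label{eq:Z}
\|Z\|^2=(M+1)\tau^2(1+o(1)),
\end{equation}
and the inner product of $Z$ with a deterministic function of bounded norm is $o_N(1)$.

We now truncate the noise as $\bar\zeta=\zeta\mathbf 1_{|\zeta|\le\Lambda}$, so that $\|\zeta-\bar\zeta\|_n\le\theta^2$. This gives $\sigma P_n\bar\zeta T=\langle Z,T\rangle+O(\theta^2\|T\|)$ on $\cT$. It also gives $\sigma|P_n(\zeta-\bar\zeta)h|\le\theta\|h\|_n^2+O(\theta^3)$. Combining the latter with Eq.~\eqref{eq:iso},
\begin{equation}\label{eq:trunc}
\tfrac12\|h\|_n^2-\sigma P_n\zeta h\ge\tfrac12\|h\|^2-\sigma P_n\bar\zeta h-o(\theta^2).
\end{equation}
We have $P_n\bar\zeta\phi^\perp=o_N(1)$. The derivative of $R$ with respect to $a_m$ in a direction $\Delta$ is at most $(|a_m\cdot x|+p)|\Delta\cdot x|$. Lemma~\ref{lem:chain}, with parameter $a/\bar\theta$, $A_1=C\bar\theta^2$ and $A_2=C\Lambda\bar\theta^2$, therefore gives $P_n\bar\zeta R=o(\theta^2)$.

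\emph{Noise outside $\cT$.} We claim that
\begin{equation}\label{eq:perp}
\sigma P_n\bar\zeta e^\perp\le\tfrac14\|e^\perp\|^2+Cp_cS+o(\theta^2).
\end{equation}
It suffices to treat each of the finitely many values $S=2^j\theta^2\le2\bar\theta^{2/3}$, $j\ge0$. Divide $r\cE_S$ into cells by Lemma~\ref{lem:cover}(a) with $\rho=\tau^{1/3}$. In each cell fix an element $e_1$ that minimizes $\|e_1^\perp\|^2$ up to $\theta^3$.

By Eq.~\eqref{eq:psi} and the sub-Gaussianity of $\cT$, the function $f=e_1^\perp$ satisfies $\|f\|_{L^4(P)}\le CS^{3/2}$ and $\|f\|_{L^q(P)}\le CqS$. Cauchy--Schwarz gives $P|f|^q\le CS^3(CqS)^{q-2}$ for $q\ge4$. Odd moments of $\bar\zeta f$ vanish and $\Lambda S=o(1)$, so
\[
\E\exp\Big(\frac{\bar\zeta f}{2\sigma}\Big)\le\exp\Big(\frac{\|f\|^2}{8\sigma^2}+O(\Lambda^4S^5)\Big),\qquad\Lambda^4S^5=o(\theta^2).
\]
We apply Markov's inequality at probability $\exp(-21NS/\rho^2)$ and sum over the cells. W.h.p.\ every $e_1$ satisfies
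\[
\sigma P_n\bar\zeta e_1^\perp\le\tfrac14\|e_1^\perp\|^2+42\,p_cS+o(\theta^2).
\]
For any other $e$ in the cell, $e-e_1\in8S\,\cC_\rho$. Lemma~\ref{lem:cover}(b) gives $\sigma|P_n\bar\zeta(e-e_1)|\le Cp_cS$. Moreover $\|e-e_1\|\le CS\rho$, so Eq.~\eqref{eq:Z} gives $\sigma|P_n\bar\zeta\,\Pi(e-e_1)|\le Cp_cS+o(\theta^2)$. This proves Eq.~\eqref{eq:perp}.

\emph{The penalty.} Define the deterministic function $J\in\cT$ by
\[
\langle J,T(a,b)\rangle=\sum_mP\big[(gg')(w_m^*\cdot x)\,(a_m\cdot x)\big],
\]
so that $\|J\|\le C$. The Hessian of $w\mapsto\|g_w\|_n^2$ is bounded by Lemma~\ref{lem:sample}(a). Its gradient at $w_m^*$ is within $C/\sqrt\alpha$ of its mean by Lemma~\ref{lem:chain}. Hence
\begin{equation}\label{eq:pen}
\frac{rp}2\Omega=\frac{rp}2\Omega^*+p\langle J,T\rangle+\frac{rp}2\sum_{i>M}\|g_{w_i}\|_n^2+o(\theta^2),
\end{equation}
and the last sum lies between $cS$ and $4S$.

\emph{Lower bound.} We combine Eqs.~\eqref{eq:et}, \eqref{eq:orth} and \eqref{eq:trunc}--\eqref{eq:pen}. The cross terms $p\langle\phi^\perp,e^\perp\rangle$ and $p\langle J,e\rangle$ are $O(pS^{3/2})=o(pS)$. The term $Cp_cS$ is absorbed by the penalty when $C_1$ is large. Completing the square with $U^\circ=Z-pJ$, we find
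\begin{equation}\label{eq:lower}
L(W)\ge L_1+\tfrac12\|U-U^\circ\|^2+\tfrac14\|e^\perp\|^2+c\,pS-o(\theta^2),
\end{equation}
where
\[
L_1=\frac{\sigma^2}2+\frac{rp}2\Omega^*+\frac{p^2}2\|\phi^\perp\|^2+p^2\langle J,\phi^*\rangle-\frac12\|U^\circ\|^2 .
\]

\emph{Matching upper bound.} Choose $(a,b)$ with $T(a,b)=U^\circ+p\Pi\phi^*$, so that $|a|+|b|\le C\theta$. Consider the student with units $w_m^*+a_m$, one further unit $b/(r\gamma)$, and all other units equal to zero. It has $h=U^\circ-p\phi^\perp+e+R$ and $S=O(\theta^2)$.

Let $v$ be one of the vectors $a_m,b$. Given the inputs, $v$ is Gaussian, with a deterministic mean of norm $O(p)$ and covariance at most $C\sigma^2I/n$. The conditional mean of $\|v\cdot x\|_{n,4}$ is therefore $O(\theta)$. This norm is a $2n^{1/4}$-Lipschitz function of $v$, so its fluctuations are $o_N(1)$ by Gaussian concentration. It follows that $\|e+R\|_n=O(\theta^2)$.

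Lemma~\ref{lem:cover} with $\rho=1$ gives $P_n\bar\zeta e=o(\theta^2)$, and we have already shown the same for $R$. Thus $P_n\zeta(e+R)=o(\theta^2)$. Equations~\eqref{eq:et}, \eqref{eq:cov} and~\eqref{eq:pen} now show that this student has loss $L_1+o(\theta^2)$.

By Eq.~\eqref{eq:lower}, every minimizer of width $K\ge M+1$ therefore satisfies
\[
\|U-U^\circ\|+\|e^\perp\|=o(\theta),\qquad pS=o(\theta^2).
\]
In particular, $\|h-Z+p(J+\phi^\perp)\|=o(\theta)$. Using Eq.~\eqref{eq:Z} for the generalization error, and subtracting Eq.~\eqref{eq:pen} from $L=L_1+o(\theta^2)$ for the training error, we obtain
\begin{align*}
\epsilon_g&=\frac{M+1}2\tau^2+\frac{p^2}2\big(\|J\|^2+\|\phi^\perp\|^2\big)+o(\theta^2),\\
\epsilon_t&=\frac{\sigma^2}2-\frac{M+1}2\tau^2+\frac{p^2}2\big(\|J\|^2+\|\phi^\perp\|^2\big)+o(\theta^2).
\end{align*}

\subsubsection{Evaluation of the bias}

Let $G_m$ be the part of $g_{w_m^*}$ of degree at least three. Let $D_m$ be its derivative at $\varepsilon=0$ under $t_m\mapsto(1+\varepsilon)t_m$. The space $\cT$ is the orthogonal sum of three parts: the linear functions, the lines $\R D_m$, and the components of degree at least three generated by directions $a_m\perp w_m^*$. The function $J$ is orthogonal to the first and third parts, and $\phi^*$ is orthogonal to the third.

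Evaluating the kernel $\frac2\pi(\arcsin s-s)$ and its derivatives at $s=1/2$ gives
\[
\|G_m\|^2=\frac13-\frac1\pi,\qquad\langle G_m,D_m\rangle=\frac1\pi\Big(\frac2{\sqrt3}-1\Big),\qquad\|D_m\|^2=\frac1\pi\Big(\frac8{3\sqrt3}-1\Big).
\]
Furthermore, $\langle J,D_m\rangle$ is the derivative of $\frac1\pi\arcsin\frac{(1+\varepsilon)^2}2$ at $\varepsilon=0$, which equals $2/(\sqrt3\,\pi)$. Therefore
\[
\|J\|^2+\|\phi^\perp\|^2=\sum_m\Big[\|G_m\|^2+\frac{\langle J,D_m\rangle^2-\langle G_m,D_m\rangle^2}{\|D_m\|^2}\Big]
=M\Big(\frac13+\frac4{\pi(8-3\sqrt3)}\Big)=2\kappa M .
\]
This completes the proof of Theorem~\ref{thm:gen}.\hfill$\square$

\section{Conclusions}\label{sec:concl}

We have determined how dropout controls memorization in the offline soft committee machine at large $\alpha$. Fitting the label noise requires a penalty $\Omega$ of order $(\alpha\sigma)^{2/3}$, however wide the student is, and a wide student can do it at this cost. Global minimizers pay this cost when $p$ is below the scale $(\sigma^2/\alpha)^{2/3}$, and then generalize poorly. Above that scale, and for small $p$, they have the error of a regular model with $M+1$ hidden units, plus an explicit bias quadratic in $p$.

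Our results leave the range $c_0p_c<p<C_1p_c$ open. We do not know whether it contains a single critical constant, or whether the fraction of memorized noise vanishes continuously there. In addition, Theorems~\ref{thm:mem} and~\ref{thm:gen} describe global minimizers, and we do not claim that SGD finds them. The stable unspecialized plateau of Ref.~\cite{MM} suggests that it may fail to do so. Corollary~\ref{cor:sgd} is our only statement about the dynamics.

The fixed readout is essential for uniformity in the width. If the readout is trained, a unit can be replaced by many copies with small outgoing weights, which makes its penalty arbitrarily small. In the fixed-readout setting, the exponent $2/3$ comes from the cubic leading nonlinearity of the activation, and it would be natural to examine next activations with a quadratic term and units with biases.

\appendix
\section{Concentration estimates}

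We use the following published results.
\begin{itemize}
\item[(T1)] \emph{Symmetrization, contraction and bounded differences} \cite{BLM}. Let $\varepsilon_\mu$ be independent random signs, and let $\varphi(x,\cdot)$ be $A$-Lipschitz. Then
\[
\E\sup_f\pm(P_n-P)\varphi(x,f(x))\le2\,\E\sup_fP_n\varepsilon\,\varphi(x,f(x))\le2A\,\E\sup_fP_n\varepsilon f .
\]
The last expectation is the Rademacher average of the class. If $\varphi$ is bounded independently of $N$, the supremum on the left is w.h.p.\ within $o_N(1)$ of its mean.

\item[(T2)] \emph{Bousquet's inequality} \cite{bousquet}. Let $X=\sup_f(P-P_n)f$, over a class of $[0,1]$-valued functions with $Pf\le v$. With probability at least $1-e^{-t}$,
\[
X\le\E X+\sqrt{2(v+2\E X)t/n}+t/(3n).
\]

\item[(T3)] \emph{Covariance estimation} \cite{vershynin}. Consider a random vector in dimension $d\le n$ whose unit marginals have sub-Gaussian norm at most $A$. With probability at least $1-2e^{-d}$, its empirical and true second-moment matrices differ by at most $CA^2\sqrt{d/n}$ in operator norm.

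\item[(T4)] \emph{Vapnik--Chervonenkis inequalities} \cite{BBL}. Consider a class of sets of VC dimension at most $d\le n/3$. With probability at least $1-Ce^{-d}$, every set $E$ in the class satisfies $|P_nE-PE|\le C\sqrt{d/n}$ and $P_nE\le2PE+C(d/n)\log(n/d)$.
\end{itemize}

\begin{lemma}\label{lem:sample}
For large $\alpha$, w.h.p.\ the following hold for all $b,w,w'\in\R^N$:

(a) $|b|/4\le P_n|b\cdot x|\le\|b\cdot x\|_n\le2|b|$;

(b) $P_n|g_w-g_{w'}|\le2\|g_w-g_{w'}\|+C(\log\alpha)/\alpha$;

(c) $\big|\|g_w\|_n^2-\|g_w\|^2\big|\le C/\sqrt\alpha$ and $\|g_w\|_n^2\ge c\min(|w|^2,1)$.
\end{lemma}

\begin{proof}
The upper bound in (a) follows from (T3). Apply (T4) to the Boolean combinations of two half-spaces, a class of VC dimension $O(N)$. For every unit vector $v$, at least half of the inputs then satisfy $|v\cdot x|\ge1/2$. This gives the lower bounds in (a) and (c). The function $|g_w-g_{w'}|$ is the integral over $t\in[-1,1]$ of the indicator of $\{g_w>t\}\triangle\{g_{w'}>t\}$, and $g_w^2$ is the integral over $t\in[0,1]$ of the indicator of $\{g_w^2>t\}$. Integrating the two inequalities of (T4) proves (b) and the rest of (c).
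\end{proof}

\begin{lemma}\label{lem:chain}
Let $f_\beta$ be functions of one example, indexed by a subset of the ball of radius $2$ in $\R^d$ that contains $0$. Suppose that they are continuous in $\beta$, that $f_0=0$, and that for all integers $q\ge2$,
\[
\E|f_\beta-f_{\beta'}|^q\le q!\,A_1^2A_2^{q-2}|\beta-\beta'|^q .
\]
Then for $t\ge d$, with probability at least $1-e^{-t}$,
\[
\sup_\beta|(P_n-P)f_\beta|\le C\big(A_1\sqrt{t/n}+A_2t/n\big).
\]
\end{lemma}

\begin{proof}
This is the usual chaining argument. For $j\ge0$ take a $2^{-j}$-net with at most $(C2^j)^d$ points, and join $0$ to each $\beta$ through the nearest points of successive nets. At level $j$ there are at most $(C2^j)^{2d}$ links, each of length at most $C2^{-j}$. Put $t_j=C'(j+1)t$ with $C'$ large. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every link at every level $j$ contributes at most $C2^{-j}(A_1\sqrt{t_j/n}+A_2t_j/n)$. Summing over $j$ proves the lemma.
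\end{proof}

\end{document}
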